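# Convexification can make a bundle-type DC method converge to saddle points

Claude

*Autonomous unpublished manuscript*

**Abstract** The DC bundle algorithm of Kanzow and Neder stops an inner bundle method at its first serious step. Its theory uses the customary device of adding $\frac\rho2\|x\|^2$ to both DC components. We show that this term, combined with the null steps, can change the kind of point that the method finds. Suppose that the first component is $C^2$ with bounded Hessian, the serious-step parameter is below $3/4$, and the objective is scaled by a small factor matched to a large $\rho$. Wherever the gradient of the subproblem is close enough to an eigenvector of that Hessian, the search direction contains a curvature term of order one. Its sign is the parity of the number of null steps. As a consequence, given $0<\kappa\le\Lambda$, one scaling factor and one $\rho$ have the following property in all dimensions. For every $C^2$ function with Hessian bounded by $\Lambda$, decomposed with second component $\frac\rho2\|x\|^2$, every nondegenerate saddle point whose negative Hessian eigenvalues are at most $-\kappa$ attracts an open set of starting points, whatever trial stepsizes are used. The exact DC algorithm almost surely avoids these points. An unscaled example with $\rho=8.4$ shows that the probability of failure can tend to one with the dimension.

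**Keywords** DC optimization · Bundle method · Null steps · Saddle points · Continuous-time limit

## 1 Introduction

We consider the DC program

$$\min_{x\in\mathbb R^n}\ g(x)-h(x)\tag{1.1}$$

with convex functions $g,h:\mathbb R^n\to\mathbb R$. The classical DC algorithm (DCA) linearizes $h$ at the current iterate and minimizes the resulting convex function. The DC bundle algorithm (DCBA) of Kanzow and Neder [6] runs a bundle method on the same function, but only up to its first serious step. It then searches along the direction found, in the spirit of the boosted DCA [1]. All accumulation points are critical. In the academic test of [6, Sect. 4.2], DCBA even reaches the global minimizer in every run, while DCA mostly stops at other critical points.

Uniform convexity is obtained in [6] by adding $\frac\rho2\|x\|^2$ to both components. A quadratic convexification of this kind also underlies bundle methods for weakly convex functions [4, 8]. It changes neither the objective nor the critical points, but it does create null steps. We ask whether these null steps merely shorten the step, or whether they change the points to which the method converges.

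The known results on related methods suggest the first alternative. With small stepsizes, gradient descent and the proximal point method almost surely avoid strict saddle points [7]. This extends to proximal methods for active strict saddles of weakly convex functions [3], and to gradient descent with a stabilized Armijo rule and a generic initial stepsize [10]. Inexact proximal steps also escape if they are sufficiently accurate and randomly perturbed [2]. Counterexamples for gradient descent in [3, 12] use a missing second derivative or an exceptional stepsize. A continuous-time limit of a damped exact DCA is studied in [11]. We know of no earlier result on the behavior of bundle methods at saddle points.

We show that the second alternative occurs. For large $\rho$, the null steps halve the step along the gradient. Orthogonally to the gradient, the $j$th null step multiplies the ratio of the two components by about $-(2^j-1)$. A very small anisotropy of the Hessian is therefore amplified to order one.

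To state the effect, let $f$ be smooth with bounded Hessian, take $h=\frac\rho2\|\cdot\|^2$, and let the serious-step parameter satisfy $m<3/4$. Given $c>0$, we scale $f$ by a small factor matched to $\rho$. Where $\nabla f$ is close enough to an eigenvector of $\nabla^2f$, DCBA then makes a fixed number $N$ of null steps per iteration. As $N\to\infty$ with fixed parity, it follows the equation

$$\dot x=-\nabla f(x)-(-1)^N c\,\Pi_{\nabla f(x)}\nabla^2f(x)\nabla f(x),\tag{1.2}$$

where $\Pi_u$ is the orthogonal projector onto $u^\perp$ (Theorem 3.2 and Corollary 3.4).

Along (1.2), $f$ decreases at the rate $\|\nabla f\|^2$, as it does for the gradient flow. For even $N$, however, the second term also reduces $\|\nabla f\|$ within the level sets of $f$. This pulls the iterates onto ridges. Theorem 3.5 shows that, for large even $N$, every nondegenerate saddle point whose negative Hessian eigenvalues are at most $-\kappa$ attracts an open set, provided that $c\kappa>1$. The parameters are fixed before the function and the dimension are chosen. For a range of parameters that includes $m=1/2$, the constant $1$ cannot be lowered (Proposition 3.6).

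The second term of (1.2) has precedents in other contexts. Its zeros are the gradient extremals of [5]. Without the projector, it is the term added deliberately in consensus optimization [9]. Here it is generated by the bundle method itself.

Section 2 collects notation and recalls the algorithm. Section 3 contains the expansion of the search direction and the results on saddle points. Section 4 gives an explicit example and relates the results to the tests in [6]. Section 5 closes with some remarks.

## 2 Preliminaries

### 2.1 Notation and a result on saddle points

We write $\|\cdot\|$ for the Euclidean and the spectral norm, and $\Pi_u:=I-uu^T/\|u\|^2$ for $u\ne0$. A *nondegenerate saddle point* of a $C^2$ function is a stationary point at which the Hessian is nonsingular and has eigenvalues of both signs.

The following result serves for comparison only.

**Theorem 2.1** (Lee et al. [7]) *Let $f\in C^2(\mathbb R^n)$ satisfy $\|\nabla^2f\|\le\Lambda$ everywhere, and let $0<\sigma<1/\Lambda$. Consider the proximal point method*
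$$x^{l+1}=\operatorname*{argmin}_y\Big\{f(y)+\tfrac1{2\sigma}\|y-x^l\|^2\Big\}.$$
*The starting points from which it converges to a stationary point with a negative Hessian eigenvalue form a set of measure zero.*

### 2.2 The bundle-type DC algorithm

We recall the method from [6], with parameters $m,\beta\in(0,1)$ and $\mu\in(0,m]$. Trial points are written as displacements from the center $x$.

**Algorithm 2.2** (Inner loop for a convex function $\phi$ at $x$)

(S.0) Choose $v^0\in\partial\phi(x)$. Set $\alpha_0:=0$, $J_0:=\{0\}$ and $k:=0$.

(S.1) Compute a solution $\lambda$ of
$$\min\ \tfrac12\Big\|\sum_{j\in J_k}\lambda_jv^j\Big\|^2+\sum_{j\in J_k}\lambda_j\alpha_j\quad\text{s.t.}\quad\sum_{j\in J_k}\lambda_j=1,\ \lambda\ge0 .$$
Set $y^{k+1}:=-\sum_j\lambda_jv^j$ and $\zeta:=-\|y^{k+1}\|^2-\sum_j\lambda_j\alpha_j$.

(S.2) If $\zeta=0$: STOP. If $\phi(x+y^{k+1})\le\phi(x)+m\zeta$ (serious step), return $d:=y^{k+1}$ and $\zeta$.

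(S.3) Otherwise (null step), choose $v^{k+1}\in\partial\phi(x+y^{k+1})$ and set
$$\alpha_{k+1}:=\phi(x)-\phi(x+y^{k+1})+(v^{k+1})^Ty^{k+1},\qquad J_{k+1}:=\{j\in J_k\mid\lambda_j>0\}\cup\{k+1\}.$$
Set $k\leftarrow k+1$ and go to (S.1).

**Algorithm 2.3** (DCBA) For $l=0,1,\dots$ perform the following steps.

(S.1) Choose $s^l\in\partial h(x^l)$. Apply Algorithm 2.2 to $\phi_l(y):=g(y)-(s^l)^Ty$ at $x^l$ to obtain $d^l$ and $\zeta_l$. If Algorithm 2.2 stops, STOP.

(S.2) Choose $\bar\tau_l\ge1$. Let $\tau_l$ be the largest $\tau\in\{\bar\tau_l\beta^j\mid j\in\mathbb N_0\}\cup\{1\}$ such that
$$(g-h)(x^l+\tau d^l)\le(g-h)(x^l)+\mu\tau^2\zeta_l.\tag{2.1}$$

(S.3) Set $x^{l+1}:=x^l+\tau_ld^l$.

By [6, Lemma 3.4], $\tau=1$ always satisfies (2.1). We use only that $\tau_l\ge1$ and that $\tau_l$ satisfies (2.1). Thus the trial stepsizes may be adaptive or random.

All quadratic programs with more than one cut that occur below are solved by the next observation.

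**Lemma 2.4** *Let $0,j\in J_k$ and $p:=v^j-v^0\ne0$. Put*
$$\bar\lambda:=\frac{-p^Tv^0-\alpha_j}{\|p\|^2},\qquad y:=-v^0-\bar\lambda p .$$
*Suppose that $\bar\lambda\in(0,1)$ and that $(v^i-v^0)^Ty<\alpha_i$ for all $i\in J_k\setminus\{0,j\}$. Then the quadratic program in (S.1) of Algorithm 2.2 has the unique solution $\lambda_0=1-\bar\lambda$, $\lambda_j=\bar\lambda$. Moreover, $y^{k+1}=y$ and $\zeta=(v^0)^Ty$.*

*Proof* The partial derivative of the objective with respect to $\lambda_i$ is $\alpha_i-(v^i)^Ty$, where $y=-\sum_i\lambda_iv^i$. A feasible $\lambda$ is optimal if and only if it is supported on the indices at which this derivative is smallest.

At the proposed point we have $p^Ty=\alpha_j$. Hence the derivatives for $0$ and $j$ coincide, and all others are larger. This proves optimality.

The objective is strictly convex in $y$, so all solutions give the same $y$. They are therefore supported on $\{0,j\}$, and $p\neq0$ yields uniqueness. Finally, $\zeta=\sum_i\lambda_i((v^i)^Ty-\alpha_i)=(v^0)^Ty$. □

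## 3 The effect of the convexification parameter

Section 3.1 determines the direction returned by the inner loop. Section 3.2 draws the consequences for saddle points.

### 3.1 The search direction and its continuous-time limit

Define

$$D_0:=1,\qquad D_j:=\prod_{i=1}^j(2^i-1),\qquad S:=\sum_{j=0}^\infty\frac{(-1)^j}{D_j}=\frac13-\frac1{21}+\frac1{315}-\cdots .$$

Then $\frac27\le S\le\frac13$ and $\sum_{j\ge0}1/D_j<\frac52$.

**Assumption 3.1**

(a) We have $m<3/4$. The numbers $a,\chi>0$ satisfy
$$a>\max\{1-m,\tfrac12\},\qquad a(1+\chi^2)<2(1-m).$$

(b) Numbers $c,\Lambda>0$ are given. For $N\in\mathbb N$ we set
$$\rho:=a2^N,\qquad t:=\frac{c\rho}{SD_N}.\tag{3.1}$$

(c) The objective is $f=G-h_0$, where $h_0$ is convex and $G\in C^2(\mathbb R^n)$ satisfies $\|\nabla^2G\|\le\Lambda$ everywhere. DCBA is applied to the following components of $tf$:
$$g:=tG+\tfrac\rho2\|\cdot\|^2,\qquad h:=th_0+\tfrac\rho2\|\cdot\|^2 .\tag{3.2}$$

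Numbers $a,\chi$ as in (a) exist for every $m<3/4$. This includes all values of $m$ used in the experiments of [6].

For large $N$ we have $\rho>t\Lambda$, so both components are uniformly convex. Multiplying $f$ by $t$ is equivalent to using the proximal stepsize $t$ in the bundle method. Note that $t\to0$ as $N\to\infty$.

**Theorem 3.2** *Let Assumption 3.1 hold and let $\varepsilon>0$. There is an $N_0$, depending only on $m,a,\chi,c,\Lambda,\varepsilon$, such that the following is true for all $N\ge N_0$.*

*Let $x\in\mathbb R^n$ and $s\in\partial h_0(x)$ with $u:=\nabla G(x)-s\ne0$. Put*
$$H:=\nabla^2G(x),\qquad\omega:=\max_{\|y\|\le t\|u\|}\|\nabla^2G(x+y)-H\|,$$
*and suppose that*
$$c\Big(\frac{\|\Pi_uHu\|}{\|u\|}+35\,\omega\Big)\le\chi.\tag{3.3}$$
*Then the inner loop at $x$, with the subgradient $ts+\rho x\in\partial h(x)$, makes exactly $N$ null steps. It returns $\zeta=t\,u^Td$ and*
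$$d=-2^{-N}t\,\Big(\xi u+(-1)^Nc\,(\Pi_uHu+r)\Big),\tag{3.4}$$
*where*
$$|\xi-1|\le\varepsilon,\qquad r^Tu=0,\qquad\|r\|\le\varepsilon\|\Pi_uHu\|+35\,\omega\|u\|.$$

*Proof* Throughout, $N$ is large, and the constants in $O(\cdot)$ and $o(1)$ depend only on the parameters listed in the statement.

*Step 1: Normalization.* Put $e:=u/\|u\|$ and $\Pi:=\Pi_u$. Algorithm 2.2 is unchanged if displacements are measured in units of $t\|u\|$ and function values in units of $t^2\|u\|^2$. We may therefore apply it at the origin to

$$\psi(y)=e^Ty+\tfrac\rho2\|y\|^2+tR(y),$$

where $R(0)=0$, $\nabla R(0)=0$ and $\nabla^2R(y)=\nabla^2G(x+t\|u\|y)$. For all $y$,

$$\|\nabla R(y)\|\le\Lambda\|y\|,\qquad|R(y)|\le\tfrac\Lambda2\|y\|^2,\qquad|\nabla R(y)^Ty-R(y)|\le\tfrac\Lambda2\|y\|^2 .$$

For $\|y\|\le1$ we also have $\|\nabla R(y)-Hy\|\le\omega\|y\|$. Note that $\omega\le2\Lambda$ and $t/\rho=c/(SD_N)=O(2^{-N})$.

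We first analyze the sequence suggested by Lemma 2.4. Set $y^1:=-e$ and, for $1\le j\le N$,

$$p^j:=\nabla\psi(y^j)-e,\qquad \alpha_j:=\nabla\psi(y^j)^Ty^j-\psi(y^j),$$

$$\lambda_j:=\frac{-e^Tp^j-\alpha_j}{\|p^j\|^2},\qquad y^{j+1}:=-e-\lambda_jp^j .$$

Write

$$z^j:=2^{j-1}y^j=-\xi_je+n^j,\qquad e^Tn^j=0,\qquad w^j:=\frac{(-1)^j\rho}{tD_{j-1}}\,n^j .$$

We prove by induction that, for $1\le j\le N+1$,

$$\tfrac12\le\xi_j\le\tfrac32,\qquad\|w^j\|\le30\Lambda .\tag{3.5}$$

This holds for $j=1$ because $\xi_1=1$ and $w^1=0$. Assume it up to some index $j\le N$. Then

$$\|n^j\|\le\frac{30\Lambda c}{S}\,\frac{D_{j-1}}{D_N}=O(2^{-N}).\tag{3.6}$$

In particular, $\|z^j\|\le2$ and $\|y^j\|\le1$.

*Step 2: The component along $e$.* Put $k^j:=2^{j-1}(t/\rho)\nabla R(y^j)$, so that $k^j=O(2^{-N})$. Write $z^j+k^j=-\xi'e+n'$ with $e^Tn'=0$. Then

$$p^j=2^{1-j}\rho\,(-\xi'e+n'),\qquad\alpha_j=2^{1-2j}\rho\,\alpha',\tag{3.7}$$

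where

$$\xi'=\xi_j+O(2^{-N}),\qquad n'=O(2^{-N}),\qquad\alpha'=\xi_j^2+O(2^{-N}).$$

In particular, $p^j\neq0$. Substitution gives

$$\lambda_j=\frac{2^{j-1}}\rho L_j\quad\text{with}\quad L_j:=\frac{\xi'-2^{-j}\alpha'}{\xi'^2+\|n'\|^2},$$

and hence

$$\xi_{j+1}=\frac{2^j\|n'\|^2+\xi'\alpha'}{\xi'^2+\|n'\|^2},\qquad n^{j+1}=-2^jL_jn' .$$

Since $2^j\|n'\|^2=O(2^{-N})$, we obtain $\xi_{j+1}=\xi_j+O(2^{-N})$. The same holds for all earlier indices. Therefore

$$\xi_{j+1}=1+O(N2^{-N}),\qquad L_j=(1-2^{-j})(1+\theta_j),\qquad\theta_j=O(N2^{-N}).\tag{3.8}$$

This proves the first part of (3.5) for $j+1$.

*Step 3: The component orthogonal to $e$.* We have

$$n'=n^j+\frac t\rho\big(-\xi_j\Pi He+\Pi Hn^j+r^j\big),\qquad\|r^j\|\le\omega\|z^j\|\le2\omega .$$

Inserting this into $n^{j+1}=-(2^j-1)(1+\theta_j)n'$ yields

$$w^{j+1}=(1+\theta_j)\Big[\Big(I+\frac t\rho\Pi H\Big)w^j+\frac{(-1)^{j-1}}{D_{j-1}}\big(\xi_j\Pi He-r^j\big)\Big].$$

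Consequently,

$$w^{j+1}=\sum_{i=1}^j\frac{(-1)^{i-1}}{D_{i-1}}\,M_{ij}\big(\xi_i\Pi He-r^i\big).\tag{3.9}$$

Each $M_{ij}$ is a product of at most $N$ factors of the form $I+O(N2^{-N})$. Thus $M_{ij}=I+O(N^22^{-N})$, and in particular $\|M_{ij}\|\le2$. It follows that

$$\|w^{j+1}\|\le2\cdot\tfrac52\cdot\big(\tfrac32\Lambda+4\Lambda\big)\le30\Lambda ,$$

which completes the induction.

For $j=N$, (3.8) and (3.9) give

$$\|w^{N+1}-S\,\Pi He\|\le O(N^22^{-N})\,\|\Pi He\|+10\,\omega .$$

Moreover, $n^{N+1}=(-1)^{N+1}(c/S)\,w^{N+1}$ by (3.1). Since $10/S\le35$, the vector $t\|u\|y^{N+1}$ has the form (3.4) with $\xi=\xi_{N+1}$. By (3.3), we also have

$$\|n^{N+1}\|\le\chi+o(1).\tag{3.10}$$

*Step 4: The algorithm generates this sequence.* Its first trial point is $y^1$, with $\zeta=e^Ty^1$. For $1\le j\le N$, (3.8) and $a>\frac12$ show that

$$\lambda_j=\frac{(2^j-1)(1+\theta_j)}{a2^{N+1}}\in(0,1).$$

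For $1\le i<j\le N$, the estimates (3.6), (3.7), (3.8) and (3.10) give

$$(p^i)^Ty^{j+1}-\alpha_i=4^{1-i}\rho\,\big(2^{i-1-j}-\tfrac12+o(1)\big)<0 .$$

By Lemma 2.4, a null step at $y^j$ therefore leaves the indices $0$ and $j$ with positive multipliers in the next quadratic program. The next trial point is $y^{j+1}$, with $\zeta=e^Ty^{j+1}$.

It remains to check the tests. At $y^j$ we have $\zeta=-2^{1-j}\xi_j<0$ and $\psi(y^j)-\zeta=\frac\rho2\|y^j\|^2(1+o(1))$. The step is thus serious if and only if

$$a\,2^{N+1-j}\,\|z^j\|^2\,(1+o(1))\le2(1-m)\,\xi_j .$$

For $j\le N$, the left-hand side is at least $2a-o(1)$, and the test fails because $a>1-m$. For $j=N+1$, it is at most $a(1+\chi^2)+o(1)$ by (3.10), and the test holds by Assumption 3.1(a). Undoing the normalization completes the proof. □

Step 4 shows that all older cuts are inactive. The theorem is therefore unaffected if the inner loop keeps them.

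From now on we take $h_0=0$ and $G=f$. This gives the usual decomposition of a smooth function, with $h=\frac\rho2\|\cdot\|^2$ and $u=\nabla f(x)$. The factor $\tau^2$ in (2.1) then bounds the accepted stepsizes.

**Lemma 3.3** *In the situation of Theorem 3.2, let $h_0=0$. If $N$ is large enough, depending in addition only on $\mu$, then every $\tau\geq1$ satisfying (2.1) obeys $\tau\le2/\mu$.*

*Proof* Since $\zeta=t\nabla f(x)^Td$, we have

$$tf(x+\tau d)-tf(x)\ge\tau\zeta-\tfrac12t\Lambda\tau^2\|d\|^2 .$$

Together with (2.1), this gives $\tau\big(\mu|\zeta|-\frac12t\Lambda\|d\|^2\big)\le|\zeta|$. By (3.3) and (3.4), $\|d\|^2=O(2^{-N})|\zeta|$. The bracket is therefore at least $\mu|\zeta|/2$ for large $N$. □

Wherever (3.3) holds, an outer iteration thus takes the form

$$x^+=x-\gamma\big(\xi u+(-1)^Nc\,(\Pi_uHu+r)\big),\qquad\gamma_0\le\gamma\le\frac{2\gamma_0}\mu,\qquad\gamma_0:=2^{-N}t.\tag{3.11}$$

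This is a perturbed Euler step for (1.2).

**Corollary 3.4** *Let Assumption 3.1 hold with $h_0=0$, and let $\nabla^2f$ be Lipschitz continuous. Fix the parity of $N$. Let $x:[0,T]\to\mathbb R^n$ solve (1.2) and remain in the open set*
$$U:=\big\{x\ \big|\ \nabla f(x)\ne0,\ c\,\|\Pi_{\nabla f(x)}\nabla^2f(x)\nabla f(x)\|<\chi\|\nabla f(x)\|\big\}.$$
*Start DCBA at $x(0)$ and put $T_l:=\gamma_0\sum_{i<l}\tau_i$. Then*
$$\max_{l:\,T_l\le T}\|x^l-x(T_l)\|\to0\qquad(N\to\infty),$$
*uniformly in the trial stepsizes.*

*Proof* Choose a compact neighborhood $W\subset U$ of the curve. The right-hand side $X$ of (1.2) is Lipschitz continuous on $W$. Since $t\to0$, we have $\omega\to0$ uniformly on $W$, so (3.3) holds there for large $N$. By (3.11),

$$x^{l+1}=x^l+(T_{l+1}-T_l)\big(X(x^l)+o(1)\big)$$

as long as $x^l\in W$, and the time increments tend to zero uniformly. The discrete Gronwall inequality gives the error estimate and shows that the iterates remain in $W$. □

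### 3.2 Convergence to saddle points

We now keep $N$ fixed and study the whole sequence of iterates. The following is our main result.

**Theorem 3.5** *Let Assumption 3.1(a),(b) hold, and let $\kappa\in(0,\Lambda]$ satisfy $c\kappa>1$. There is an $N_0$, depending only on $m,\mu,a,\chi,c,\kappa,\Lambda$, such that the parameters (3.1) have the following property for every even $N\ge N_0$.*

*Let $n\ge2$, and let $f\in C^2(\mathbb R^n)$ satisfy $\|\nabla^2f\|\le\Lambda$ everywhere. Let $x^*$ be a nondegenerate saddle point of $f$ at which all negative Hessian eigenvalues are at most $-\kappa$. Apply DCBA to*
$$g=tf+\tfrac\rho2\|\cdot\|^2,\qquad h=\tfrac\rho2\|\cdot\|^2 .$$
*Then there is an open set, with $x^*$ in its closure, from which the iterates converge R-linearly to $x^*$ for every choice of the trial stepsizes.*

*Proof* Choose $\varepsilon\in(0,\frac12]$ such that

$$c_0:=c(1-\varepsilon)-\frac{1+\varepsilon}\kappa>0,$$

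and put $c_1:=2\sqrt{1+\Lambda/\kappa}+3c\Lambda$. Take $N_0$ so large that Theorem 3.2 and Lemma 3.3 apply, and that all $\gamma$ in (3.11) satisfy

$$4\gamma\Lambda\le1,\qquad 2\gamma c_1^2\le c_0 .\tag{3.12}$$

These requirements do not involve $f$ or $n$. Fix an even $N\ge N_0$.

Assume that $x^*=0$, and now write $H:=\nabla^2f(0)$. Let $\eta$ be the smallest positive eigenvalue of $H$, let $E$ be its eigenspace, and put $F:=E^\perp$. Decompose $x=x_E+x_F$.

The matrix $K:=H(H-\eta I)$ vanishes on $E$. It is positive definite on $F$, since the eigenvalues of $H$ on $F$ are negative or larger than $\eta$. Put $\|x\|_K:=\sqrt{x^TKx}$ and consider

$$\mathcal C:=\{x\mid0<\|x_E\|\le\delta,\ \|x\|_K\le\theta\|x_E\|\}.$$

We show that $\mathcal C$ is invariant for small $\theta>0$ and a suitable $\delta=\delta(\theta)>0$. From here on, the constants in $O(\cdot)$ may depend on $H$ and $N$, but not on $\theta$, $x$ or the stepsize.

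Let $x\in\mathcal C$ and $b:=Kx\in F$. Both $x_F$ and $b$ are $O(\theta)\|x_E\|$. For $u_0:=Hx$ we have $Hu_0=\eta u_0+b$, $\|u_0\|\ge\eta\|x_E\|$ and $b^Tu_0=O(\theta^2)\|x_E\|^2$. Therefore

$$\Pi_{u_0}Hu_0=b+O(\theta^2)\|x_E\| .$$

Since $f$ is $C^2$, we can choose $\delta$ such that

$$\|\nabla f(x)-Hx\|\le\theta^2\|x_E\|,\qquad\|\nabla^2f(x)-H\|\le\theta^2,\qquad\omega\le\theta^2$$

on $\mathcal C$. With $u=\nabla f(x)$, it follows that $\Pi_u\nabla^2f(x)u=b+O(\theta^2)\|x_E\|$. The left-hand side of (3.3) is thus $O(\theta)$, and (3.3) holds for small $\theta$. Now (3.11) becomes

$$x^+=x-\gamma\big(\xi Hx+cb+cr'\big)+O(\theta^2)\|x_E\|,\qquad\|r'\|\le\varepsilon\|b\| .$$

Put $p:=1-\gamma\xi\eta$. By (3.12), $\frac12\le p\le1-\gamma_0\eta/2$. Using $(H-\eta I)x_F=H^{-1}b$, we obtain

$$x_E^+=p\,x_E+O(\theta)\|x_E\|,\qquad x_F^+=p\,x_F-\gamma y+O(\theta^2)\|x_E\|,\tag{3.13}$$

where $y:=\xi H^{-1}b+cb+cr'_F$.

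The assumption on the negative eigenvalues gives $b^TH^{-1}b\ge-\|b\|^2/\kappa$. Hence

$$x_F^TKy=b^Ty\ge c_0\|b\|^2 .$$

Furthermore, $\|K\|\le2\Lambda^2$ and

$$\|H^{-1}b\|_K^2=b^T(I-\eta H^{-1})b\le(1+\Lambda/\kappa)\|b\|^2,$$

so that $\|y\|_K\le c_1\|b\|$. With (3.12), this yields

$$\|px_F-\gamma y\|_K^2\le p^2\|x\|_K^2-(2p\gamma c_0-\gamma^2c_1^2)\|b\|^2\le p^2\|x\|_K^2-\tfrac12\gamma_0c_0\|b\|^2 .$$

We have $\|b\|^2\ge k\|x\|_K^2$, where $k>0$ is the smallest eigenvalue of $K$ on $F$. Thus there is a $q<1$, independent of $\theta$, $x$ and $\gamma$, such that $\|px_F-\gamma y\|_K\le qp\|x\|_K$. By (3.13),

$$\|x^+\|_K\le\big(qp+O(\theta)\big)\,\theta\|x_E\|,\qquad\|x_E^+\|=\big(p+O(\theta)\big)\|x_E\| .$$

For sufficiently small $\theta$ we conclude that

$$\|x^+\|_K\le\theta\|x_E^+\|,\qquad 0<\|x_E^+\|\le(1-\gamma_0\eta/4)\|x_E\| .$$

So $\mathcal C$ is invariant, and the iterates converge R-linearly to $0$. The interior of $\mathcal C$ is the required open set. □

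For the same components, the exact DCA is the proximal point method for $f$ with stepsize $t/\rho<1/\Lambda$. By Theorem 2.1, it avoids all these saddle points from almost every starting point. The attraction is thus caused by the inexact solution of the subproblems.

Theorem 3.5 treats all admissible saddle points at once, whatever their number and index. For example, one pair $(t,\rho)$ gives every saddle point of $f(x)=\sum_{i=1}^n\cos x_i$ a basin with nonempty interior, for all $n\geq2$.

We next examine the condition $c\kappa>1$.

**Proposition 3.6** *Let Assumption 3.1 hold with $h_0=0$ and $f(x)=\frac12(\eta x_1^2-\kappa x_2^2)$, where $\eta,\kappa>0$. Suppose that*
$$c\kappa<1,\qquad c(\eta+\kappa)\le2\chi .$$
*Then, for all sufficiently large even $N$, no sequence of DCBA with $x^0_2\ne0$ converges to the origin.*

*Proof* Here $\omega=0$ and $\|\Pi_uHu\|\le\frac12(\eta+\kappa)\|u\|$, so (3.3) holds at every $x\ne0$. In the plane, the remainder $r$ is a multiple of $\Pi_uHu$. Also $\Pi_uHu=(H-\nu I)u$ with $\nu:=u^THu/\|u\|^2\in[-\kappa,\eta]$.

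Thus (3.11) reads $x_i^+=A_ix_i$, where

$$A_1=1-\gamma\eta\big(\xi+\tilde c(\eta-\nu)\big),\qquad A_2=1+\gamma\kappa\big(\xi-\tilde c(\kappa+\nu)\big),\qquad|\tilde c-c|\le\varepsilon c .$$

For large $N$ we have $A_1\in[\frac12,1]$. Moreover,

$$A_2-A_1=\gamma(\eta+\kappa)\big(\xi+\tilde c(\eta-\kappa-\nu)\big)\ge\gamma_0(\eta+\kappa)\big(1-\varepsilon-(1+\varepsilon)c\kappa\big),$$

and the right-hand side is positive for small $\varepsilon$. Hence either $x_1^0=0$, or the ratio $|x_2^l/x_1^l|$ grows geometrically. In both cases $f(x^l)<0$ for some $l$. Since the function values decrease, the iterates cannot converge to $0$. □

If $a<\frac85(1-m)$, we may take $\chi=\frac12$. This is the case, for instance, for $m=\frac12$ and $a=\frac34$. The hypotheses of Proposition 3.6 can then be met for every $\kappa<1/c$ by choosing $\eta$ small. For such parameters, the constant $1$ in Theorem 3.5 is optimal.

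## 4 Examples

The results of Section 3 require a large $N$ and a very small scaling factor. We now show that the effect already occurs with four null steps and no scaling. We then explain why the tests in [6] with a smooth first component do not exhibit it.

### 4.1 An academic test problem

Write $x=(x',x_n)\in\mathbb R^{n-1}\times\mathbb R$ and consider

$$f(x):=\tfrac45\|x'\|^2-\tfrac15x_n^2+B(x_n),\qquad B(s):=\tfrac25\max\{|s|-2,0\}^3 .$$

This $C^2$ function has three stationary points: the saddle point $0$ and the global minimizers $(0,\pm3)$. We use

$$g:=f+\tfrac\rho2\|\cdot\|^2,\qquad h:=\tfrac\rho2\|\cdot\|^2,\qquad\rho:=\tfrac{42}5,$$

together with the default values $m=\frac12$ and $\mu=\frac1{10}$ from [6].

**Proposition 4.1** *Let $x^0$ be uniformly distributed in $[-1,1]^n$. Then DCA converges to a global minimizer with probability one. With a probability that tends to one as $n\to\infty$, DCBA converges to the saddle point for every choice of the trial stepsizes.*

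*Proof* DCA multiplies $x'$ by $\frac{21}{25}$ and determines $x_n^+$ from $8x_n^++B'(x_n^+)=\frac{42}5x_n$. This defines an odd, increasing map with fixed points $0$ and $\pm3$. It satisfies $x_n^+>x_n$ on $(0,3)$ and $x_n^+<x_n$ on $(3,\infty)$. Hence $x_n^l\to\pm3$ whenever $x_n^0\ne0$.

For DCBA, let $x'\neq0$ and $|x_n|\le1$. We first ignore $B$. Then $g$ has the Hessian $A=\operatorname{diag}(10I,8)$, and $v^0=(\frac85x',-\frac25x_n)$. Up to rotation and scaling, the inner loop depends only on $q:=x_n/\|x'\|$. The recursion of Lemma 2.4 gives $y^j=-P_j(A)v^0$, where

$$P_1=1,\qquad P_{j+1}(s)=1-\lambda_js\,P_j(s).$$

The multipliers $\lambda_1,\dots,\lambda_4$ are continuous in $q$ near $0$. At $q=0$ they equal $\lambda_j=(2^j-1)/20\in(0,1)$, and we obtain the following values.

| $j$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $P_j(10)$ | $1$ | $1/2$ | $1/4$ | $1/8$ | $1/16$ |
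| $P_j(8)$ | $1$ | $3/5$ | $7/25$ | $27/125$ | $-37/125$ |

At $q=0$, the older cuts $1\le i<j$ satisfy

$$(v^i-v^0)^Ty^{j+1}-\alpha_i=10\cdot4^{1-i}\big(2^{i-1-j}-\tfrac12\big)\|v^0\|^2<0 .$$

The serious-step test at $y^j$ reads $10\cdot2^{1-j}\le1$. It fails for $j\le4$ and holds strictly for $j=5$. All these inequalities persist for small $|q|$, so the inner loop returns $d=-P_5(A)v^0$ and $\zeta=(v^0)^Td$.

The last coordinates of the trial points are $(1+\frac25P_j(8))x_n$. They lie in $(-2,2)$ for small $|q|$, so $B$ indeed plays no role in the inner loop.

Since $B\ge0$, every stepsize satisfying (2.1) obeys

$$\tau\le\frac{|\zeta|}{\frac12d^T\nabla^2f(0)\,d+\mu|\zeta|}.$$

The right-hand side equals $20/3$ at $q=0$. Hence $\tau\in[1,7]$ for small $|q|$.

The outer iteration multiplies $x'$ by $1-\frac85\tau P_5(10)$ and $x_n$ by $1+\frac25\tau P_5(8)$. At $q=0$, these factors satisfy

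$$0<1-\tfrac{74}{625}\tau<1-\tfrac1{10}\tau\le\tfrac9{10}\qquad\text{for all }\tau\in[1,7].$$

By continuity, there is a $\theta>0$, independent of $n$, such that the set

$$\{x\mid x'\ne0,\ |x_n|\le\min\{1,\theta\|x'\|\}\}$$

is invariant and all its points are attracted to $0$. It contains every point of the cube with $\|x'\|\ge1/\theta$. By the law of large numbers, the probability of this event tends to one. □

### 4.2 Problems with an isotropic first component

In the test problems of [6, Sects. 4.2 and 4.3], $g$ is quadratic and its Hessian is a multiple of the identity. In the multidimensional scaling problem of [6, Sect. 4.4], the Hessian acts as a multiple of the identity on the subspace of centered configurations. That subspace contains the initial subgradient $v^0$ of every inner loop.

In all three cases, induction shows that the subgradients and trial displacements of an inner loop are multiples of $v^0$. The curvature term of (3.4) is therefore absent, and the experiments could not reveal it.

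## 5 Concluding remarks

Adding $\frac\rho2\|x\|^2$ to both DC components preserves the critical points, but it can change their stability under DCBA. For $m<3/4$ and the scaling (3.1), the null steps produce a curvature term of order one. With the usual decomposition of a smooth function and a large even number of null steps, this term makes all nondegenerate saddle points with sufficiently negative curvature attract open sets. No choice of trial stepsizes prevents this.

The results have limits. The size of the basin in Theorem 3.5 depends on the saddle point, and we obtain a probability close to one only in the example of Section 4.1. Theorem 3.2 makes no statement where (3.3) fails. We have not treated $m\ge3/4$ or methods that carry cuts over from one outer iteration to the next. It would also be useful to find a deterministic rule for ending the inner loop that is as cheap as the first serious step and restores almost sure avoidance of saddle points.
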